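# Rejection Sampling, Metropolis-Hastings and the largest acceptance rate attainable with hindsight

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that realizations are wanted from a posterior distribution, that the prior is easy to simulate, and that each likelihood evaluation is expensive. A common approach is to draw proposals from the prior and let a chain either move to each new proposal or stay where it is. The acceptance rate then counts the new realizations obtained per likelihood evaluation.

Hegstad and Omre compare such chains. Their Dynamic Rejection Sampling algorithm leaves the class of Hastings (1970) by letting acceptance depend on the largest likelihood seen so far, an idea also found in Caffo, Booth and Davison (2002). They further suggest storing the likelihoods and deciding the early proposals anew, so that a decision may depend on *later* proposals. The acceptance rate they reach is that of optimally tuned Rejection Sampling. This article determines how high the rate can be made once both liberties are allowed.

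The sample space is $\Omega=\{1,\ldots,m\}$. The prior $p$ and the posterior $\pi$ are strictly positive, and the normalized likelihoods $w_i=\pi_i/p_i$ satisfy $w_1\ge\cdots\ge w_m$. A Hindsight Acceptance (HA) algorithm of length $n$ has the following form:

**Initiate**

Draw $Y_1,\ldots,Y_n$ independently from $p$. Choose $I_2,\ldots,I_n\in\{0,1\}$ as a randomized function of the whole list. Set $I_1=1$ and $X_1=Y_1$.

**Iterate** $t=2,\ldots,n$

$$X_t=\begin{cases}Y_t&\text{if } I_t=1\\ X_{t-1}&\text{if } I_t=0.\end{cases}$$

**Definition 1** *Let $A_n=\sum_tI_t$. An HA algorithm has acceptance rate $a=E\{A_n\}/n$ and occupation vector $\mu_i=n^{-1}\sum_t\Pr\{X_t=i\}$. It is exact if $\mu=\pi$, and a sequence of algorithms is asymptotically exact if $\mu\to\pi$. The supremum of $a$ over exact algorithms of all lengths is termed $a^*$.*

Exactness means that the chain average of every function is unbiased. Optimally tuned Rejection Sampling and its dynamic version are asymptotically exact with rate $1/w_1$. So is the Metropolis-Hastings/Independent Proposal (MH/IP) algorithm, with a rate $a_{MH}\ge1/w_1$.

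Let $B=\sum_i\sqrt{p_i\pi_i}$ be the Bhattacharyya coefficient, and let $j_0=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$. The following is proved for the setting above.

- Every model satisfies $B^2/5<a^*\le B^2$, and the upper bound is sharp (Theorems 1 and 2).
- Along any sequence of models with $a_{MH}/B^2\to0$, the ratio $a^*/B^2$ tends to $4/j_0^2\approx0.692$ (Theorem 3). This covers products of many independent copies of a model with $\pi\neq p$.
- Among models with $a_{MH}\ge\alpha$, the largest gain $a^*/a_{MH}$ is $(2/j_0^2+o(1))\log(1/\alpha)$ as $\alpha\to0$ (Theorem 4).

The closest earlier result is that of Peskun (1973), by which Metropolis-Hastings accepts most often among reversible rules with a given proposal. Liu (1996) compares MH/IP with Rejection Sampling, and Bertholom, Douc and Roueff (2026) establish Peskun orderings for multiple-try versions. Suwa and Todo (2010) and Bierkens (2016) drop reversibility. Neal (2020) lets the decisions depend on the past, which clusters the acceptances but leaves their rate unchanged. All these chains decide without seeing the proposals of later steps.

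Casella and Robert (1996) do use the complete list of proposals, but turn it into weights. Block and Polyanskiy (2023) and Shin, Pang and Jun (2026) select a single state from the list. We know of no earlier bound on $a^*$ beyond the evident $a_{MH}\le a^*\le\sum_i\min\{p_i,\pi_i\}$.

## 2 Metropolis-Hastings/Independent Proposal (MH/IP) algorithm

The MH/IP algorithm accepts a move from $i$ to $l$ with probability $\min\{1,w_l/w_i\}$. With $F(u)=\sum_{i:w_i>u}p_i$ one has

$$a_{MH}=\sum_{i,l}p_ip_l\min\{w_i,w_l\}=\int_0^\infty F^2\,du,\qquad \int_0^\infty F\,du=1,\qquad B=\int_0^\infty\frac{F(u)}{2\sqrt u}\,du .$$

Define $\varepsilon=a_{MH}/B^2$ and the probability distribution $\beta_i=\sqrt{p_i\pi_i}/B=p_i\sqrt{w_i}/B$.

**Lemma 1** *For $t>0$ and $\Lambda\ge1$:*

*(a) $\beta\{i:t\le w_i\le\Lambda t\}\le\sqrt{\Lambda\varepsilon}$.*

*(b) $\pi\{i:w_i\le t\}\le\sqrt{t\,a_{MH}}$.*

*(c) $\varepsilon^{-1/2}\le\frac32+\sqrt{\frac12\log(1/a_{MH})}$.*

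**Proof.** If the set in (a) has prior mass $q$, then $a_{MH}\ge tq^2$ and its $\beta$-mass is at most $q\sqrt{\Lambda t}/B$. The left side of (b) is at most $\int_0^tF\,du$, and the Cauchy-Schwarz inequality applies.

For (c), split the integral for $B$ at $a_{MH}$ and $1/a_{MH}$. The first part is at most $\sqrt{a_{MH}}$ since $F\le1$. The last is at most $\sqrt{a_{MH}}/2$ since $\int F=1$. The middle part is at most $\sqrt{\frac12a_{MH}\log(1/a_{MH})}$ by Cauchy-Schwarz. □

## 3 Hindsight Acceptance (HA) algorithms

The constraint $\mu=\pi$ is handled by charging a cost $c_i$ for each step spent in state $i$. Let

$$V_n(c)=\max E\Big\{A_n-\sum_{t=1}^nc_{X_t}\Big\},$$

with the maximum taken over all HA algorithms of length $n$, exact or not.

**Lemma 2** *(a) If $\sup_nV_n(c)<\infty$, then $a^*\le\sum_i\pi_ic_i$.*

*(b) There is a strictly positive vector $c$ with $\sum_i\pi_ic_i=a^*$ and $V_n(c)\le0$ for all $n$.*

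**Proof.** Repeating an algorithm on successive blocks of proposals preserves $(a,\mu)$. Repeating an exact algorithm many times gives (a).

By repetition and randomization, the attainable pairs $(a,\mu)$ form a convex set. Let $f(\mu)$ be the supremum of the rates attainable with occupation $\mu$, so that $f$ is concave. The algorithm that after $Y_1$ accepts precisely the proposals equal to $i$ has $a\to p_i$ and $\mu_i\to1$ as $n\to\infty$. Hence the domain of $f$ contains the relative interior of the simplex, and $f$ has a supergradient $c$ at $\pi$.

Add a constant to $c$ so that $\sum_i\pi_ic_i=f(\pi)=a^*$. Then every algorithm satisfies $a\le\sum_i\mu_ic_i$, which means $V_n(c)\le0$. The algorithms just described give $c_i\ge p_i$. □

Note that by (b), no asymptotically exact sequence has a limiting rate above $a^*$.

The algorithms in Definition 1 may depend on $p$ and $\pi$. In the limit this knowledge is not needed.

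**Lemma 3** *There is one sequence of HA algorithms, using only the proposals and their likelihoods up to a common constant, such that $\mu\to\pi$ and $a\to a^*$ for every fixed model.*

**Proof.** Let $\hat p$ be the empirical distribution of the first $\lceil\sqrt n\rceil$ proposals, and let $\hat\pi_i\propto\hat p_iw_i$. Among the algorithms of length at most $\log n$ that are exact for $(\hat p,\hat\pi)$, choose one with the largest rate, or any algorithm of length one if there is none. Run it on successive blocks of the remaining proposals. Since $\|\hat p-p\|\log n\to0$ in probability, its rate and occupation vector under $p$ differ by $o(1)$ from those under $\hat p$.

It remains to find a good candidate for this choice. Fix an exact algorithm for $(p,\pi)$ with rate close to $a^*$. Repeat it until its length is so large that $\pi$ is interior to the convex hull of the occupation vectors of the $m$ algorithms of that length which accept a single state. Under $\hat p$, the fixed algorithm has occupation $\hat\pi+o(1)$. Mixing in these $m$ algorithms with total weight $o(1)$ makes it exact for $(\hat p,\hat\pi)$ and changes its rate by $o(1)$. □

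## 4 Layers of compound Poisson maxima

With hindsight, a state can be accepted shortly before a cheaper one is known to arrive, and this can be repeated on ever shorter time scales. The variables of this section describe what an acceptance is worth together with such earlier additions.

Write $\preceq$ for stochastic order. A variable $R\ge0$ is *new better than used* (NBU) if, for every $y\ge0$, the law of $R-y$ given $R>y$ is $\preceq R$.

Let $C(u)$ be a compound Poisson process with rate $\delta$ and jumps distributed as $R$, where $\delta E\{R\}<1$. Put

$$Z=\sup_{u\ge0}\{C(u)-u\}.$$

The Pollaczek-Khinchine formula, see Asmussen (2003), states that $Z=0$ with probability $1-\delta E\{R\}$. Otherwise $Z$ is distributed as the sum of a copy of itself and an independent variable with density $\Pr\{R>y\}/E\{R\}$. Hence $Z$ has all moments if $R$ has. With $R$ and $Z$ independent and $x\ge0$,

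$$\Pr\{Z>x\}=\delta E\{(R-(x-Z)_+)_+\},\tag{1}$$

$$E\{e^{\theta Z}\}=\frac{1-\delta E\{R\}}{1-\delta(E\{e^{\theta R}\}-1)/\theta},\tag{2}$$

where (2) is read as an identity of formal power series.

**Definition 2** *Fix $\delta>0$, and set $S_0=0$ and $R_0=1$. As long as $\delta E\{R_{k-1}\}<1$, let $Z_k$ be the variable $Z$ above for jumps distributed as $R_{k-1}$, taken independent of $Z_1,\ldots,Z_{k-1}$. Set*

$$S_k=Z_1+\cdots+Z_k,\qquad R_k=1+S_k .$$

*The first $k$ with $\delta E\{R_{k-1}\}\ge1$ is termed $K(\delta)$.*

**Lemma 4** *As $\delta\to0$, $\delta K(\delta)\to\tau^*=j_0^2/4$.*

**Proof.** Let $P_k=\prod_{l=1}^k(1-\delta E\{R_{l-1}\})$, so that $K(\delta)$ is the first $k$ with $P_k\le0$. For $k<K(\delta)$, define the formal series

$$N_k(\theta)=P_k/E\{e^{\theta R_k}\}=\sum_lN_{k,l}\theta^l .$$

Then $N_{k,0}=P_k$ and $N_{0,l}=(-1)^l/l!$. Equation (2) gives $N_k=N_{k-1}+\delta(N_{k-1}-P_{k-1})/\theta$, that is,

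$$N_{k,l}=N_{k-1,l}+\delta N_{k-1,l+1}.$$

The relation $P_k=N_{k-1,0}+\delta N_{k-1,1}$ also holds for $k=K(\delta)$. Hence, for all $k\le K(\delta)$, $P_k$ is the Laguerre polynomial

$$P_k=\sum_{l=0}^k\binom kl\frac{(-\delta)^l}{l!}.$$

As $\delta\to0$, this sum differs by $o(1)$ from $\sum_l(-k\delta)^l/l!^2=J_0(2\sqrt{k\delta})$, uniformly for bounded $k\delta$. The function $J_0(2\sqrt x)$ is positive on $[0,\tau^*)$ and changes sign at $\tau^*$. □

**Lemma 5** *Let $0\le k<K(\delta)$ and $g_1,\ldots,g_k\le0$. Put*

$$D_k=\max_{1\le l\le k}\{g_l+S_k-S_{l-1}\},\qquad D_0=-\infty .$$

*Then the law of $D_k$ given $D_k>0$ is $\preceq R_k$. Moreover, $R_k$ is NBU.*

**Proof.** Both claims are trivial for $k=0$. Assume them for $k-1$, and write $D_k=D'+Z_k$ with $D'=\max\{D_{k-1},g_k\}$.

Given $D'>0$, one has $D'=D_{k-1}\preceq R_{k-1}$. Adding the independent $Z_k$ gives $D_k\preceq R_k$.

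Given a value $D'\le0$, the variable $D_k$ is positive only if $D'+C(u)-u$ jumps into $(0,\infty)$. Suppose that the first such jump starts from $-y$. The overshoot then has the law of $R_{k-1}-y$ given $R_{k-1}>y$, which is $\preceq R_{k-1}$. The further rise of the maximum is an independent copy of $Z_k$. This proves the first claim.

For $y\ge1$, taking all $g_l=1-y$ gives $D_k=R_k-y$, and hence the NBU inequality at $y$. For $y<1$ the inequality is trivial, since $R_k\ge1$. □

## 5 Upper bound for HA algorithms

It is convenient to work in continuous time. Let points of state $i$ form independent Poisson processes of rates $p_i$ on $(-\infty,0)$, and let each point carry a reward. A *path* is a finite set of points $t_1<\cdots<t_s$, with states $i_1,\ldots,i_s$. Its *score* is its total reward minus $\sum_lc_{i_l}(t_{l+1}-t_l)$, where $t_{s+1}=0$. The empty path has score zero. Let $H$ be the supremum of all scores.

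With unit rewards,

$$V_n(c)\le E\{H\}.\tag{3}$$

To see this, take $Y_1,\ldots,Y_n$ to be the states of the last $n$ points. The waiting times have mean one and are independent of the states and the decisions. The accepted points therefore form a path with expected score $E\{A_n-\sum_tc_{X_t}\}$.

In the next two lemmas the rates need not sum to one.

**Lemma 6** *Let the rewards be independent copies of an NBU variable $R$ with $\delta E\{R\}<1$, independent of the points. If $c_i>0$ and $\sum_ip_i/c_i\le\delta$, then $H\preceq Z$.*

**Proof.** Let $G_i(t)$ be the best score on $(-t,0)$ when state $i$ is held, without reward, at time $-t$. Then $G(0)=0$, and between points $G_i$ decreases at speed $c_i$. At a point with state $l$ and reward $r$, the best path starting there has score $G_l+r$, and every $G_i$ is replaced by $\max\{G_i,G_l+r\}$.

Fix $x\ge0$, and stop at the first point with $G_l+r>x$. Stopping occurs if and only if $H>x$. Until then all $G_i\le x$.

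Put $\phi(v)=\Pr\{v+Z>x\}$ and $\psi(v)=E\{\phi(v+R)\}$. Both are non-decreasing and left-continuous. Let $T$ be exponential with rate $\delta$. Conditioning on the first jump of $C$ gives

$$\phi(v)=E\{\psi(v-T)\}\qquad\text{for }v\le x.\tag{4}$$

Choose $\nu_i\ge p_i/c_i$ with $\sum_i\nu_i=\delta$. Let $M$ be the highest point of auxiliary independent Poisson processes of rates $\nu_i$ on $(-\infty,G_i]$. Define $\Psi(G)=E\{\psi(M)\}$, and give $\Psi$ the value $1$ after stopping. It will be shown that $\Psi(G(t))$ is a supermartingale.

The function $\Psi$ is Lipschitz. Lowering $G_l$ removes a thin slice from the $l$th auxiliary process. Between points, $\Psi$ therefore changes at the rate $-\sum_lc_l\nu_l\Delta_l$, where

$$\Delta_l=E\{\psi(\max\{M,G_l\})-\psi(M)\}\ge0 .$$

Now consider a point with state $l$ and reward $r$, and write $g=G_l$. Above $g+r$ the auxiliary processes are unchanged, and below $g+r$ their total rate becomes $\delta$. By (4), the new value of $\Psi$ is

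$$E\big\{\psi(M)1_{\{M>g+r\}}+\phi(g+r)1_{\{M\le g+r\}}\big\}.$$

This is also correct if the point causes stopping, since then $M\le x<g+r$.

Average over $r$ with $M$ fixed. If $M\le g$, the result is $\psi(g)$. If $M=g+y$ with $y>0$, then almost surely $y$ is not an atom of $R$, and the NBU property gives

$$\Pr\{R\le y\}\psi(M)+E\{\phi(M+R-y)1_{\{R>y\}}\}\le\psi(M).$$

The expected jump of $\Psi$ is thus at most $\Delta_l$, and the total drift is at most $\sum_l(p_l-c_l\nu_l)\Delta_l\le0$. Since $\Psi\ge0$,

$$\Pr\{H>x\}\le\Psi(0)=E\{\psi(-T)\}=\phi(0)=\Pr\{Z>x\}.\qquad\square$$

**Lemma 7** *Partition the states into non-empty groups $\Omega_1,\ldots,\Omega_K$, with $K<K(\delta)$. Let $c^0_i>0$ satisfy $\sum_{i\in\Omega_k}p_i/c_i^0\le\delta$ for every $k$, and let $d_k=\max_{i\in\Omega_k}c_i^0$. With unit rewards and costs*

$$c_i=c_i^0+\sum_{l>k}d_l\qquad\text{for }i\in\Omega_k,$$

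*one has $H\preceq S_K$.*

**Proof.** Use induction on $K$, the case of no groups being trivial. Call the points of $\Omega_K$ coarse and the others fine. Coarse states cost at most $d_K$, and fine states cost more than $d_K$.

If a coarse point occurs while a path holds a fine state, adding it raises the score. It is therefore enough to consider paths where this never happens. In such a path, each maximal run of fine points ends at a coarse point of the path or at time $0$. The run lies in the gap between that time and the preceding coarse point of the Poisson process.

Delete the runs from the path. The time they occupied is then charged at a rate of at most $d_K$. Hence the original score is at most the score of the remaining coarse path, plus the scores of the runs computed with the reduced costs $c_i-d_K$.

The reduced costs have the form in the lemma, with $K-1$ groups. Given the coarse points, the best reduced scores in different gaps are independent, and each is $\preceq S_{K-1}$. They can thus be bounded by independent copies of $S_{K-1}$ that are also independent of the coarse points.

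Add the copy for each gap to the reward of the coarse point that ends it. This gives $H\le S'+H'$. Here $S'$ is the copy for the gap ending at $0$, and $H'$ is the best score of a coarse path with independent rewards distributed as $R_{K-1}$. The two are independent, and $H'\preceq Z_K$ by Lemmas 5 and 6. □

**Theorem 1** *Every model satisfies $a^*\le B^2$. Moreover, for $\delta>0$ and any integer $1\le K<K(\delta)$,*

$$a^*\le\frac{(1+K\sqrt\varepsilon)^2}{K\delta}\,B^2.\tag{5}$$

**Proof.** For $\tau>0$, put $c_i^0=B/(\tau\sqrt{w_i})$. Then $p_i/c^0_i=\tau\beta_i$ and $\sum_i\pi_ic_i^0=B^2/\tau$.

First take one group and $\tau=\delta<1$. Lemma 7, inequality (3) and Lemma 2(a) give $a^*\le B^2/\delta$. Let $\delta\to1$.

For (5), note that every $\beta_i\le\sqrt\varepsilon$ by Lemma 1(a). List the states by increasing likelihood, and cut the list into at most $K$ consecutive groups, each of $\beta$-mass at most $1/K+\sqrt\varepsilon$. Lemma 7 applies with $\tau=K\delta/(1+K\sqrt\varepsilon)$.

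Let $u_l$ be the smallest likelihood in $\Omega_l$. Then $d_l=B/(\tau\sqrt{u_l})$, and the earlier groups have posterior mass at most $\sqrt{u_la_{MH}}$ by Lemma 1(b). Consequently

$$a^*\le\sum_i\pi_ic_i\le\frac{B^2}{\tau}+K\,\frac{B\sqrt{a_{MH}}}{\tau}=\frac{B^2}{\tau}(1+K\sqrt\varepsilon).\qquad\square$$

Note that the constant $1$ in the first bound cannot be lowered, even for small $B$. With two states, $p$ fixed and $\pi_2\to0$, both $B^2$ and the Rejection Sampling rate $1/w_1$ tend to $p_1$.

## 6 Lower bound for HA algorithms

The same variables give a lower bound, which holds however the costs are spaced. Let $K=K(\delta)$ be finite. For a vector with $G_1\le\cdots\le G_K$, define

$$Q(G)=\max_{1\le k\le K}\{G_k-S_{k-1}\},$$

and let $\kappa$ be the largest index attaining the maximum.

**Lemma 8** *For every $k$, $\ \Pr\{\kappa=k\}\le\delta E\{(G_k+1-Q(G))_+\}$.*

**Proof.** Put

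$$D=\max_{l<k}\{G_l-G_k+S_{k-1}-S_{l-1}\}.$$

This has the form of $D_{k-1}$ in Lemma 5. For $k<K$, also put

$$U=\max_{l>k}\{G_l-G_k-(S_{l-1}-S_k)\},\qquad W=(U-Z_k)_+ .$$

The term $l=k+1$ shows that $U\ge0$. For $k=K$, put $W=0$. In both cases $W$ is independent of $(D,R_{k-1})$.

For $k<K$, the event $\kappa=k$ is $\{D\le0,\ Z_k>U\}$, and $D$, $Z_k$ and $U$ are independent. For $k=K$ the event is $\{D\le0\}$. Using (1) in the first case and $\delta E\{R_{K-1}\}\ge1$ in the second,

$$\Pr\{\kappa=k\}\le\delta\Pr\{D\le0\}\,E\{(R_{k-1}-W)_+\}.\tag{6}$$

On the other hand, $Q(G)=G_k-S_{k-1}+\max\{D,W\}$ and $D<R_{k-1}$. Hence

$$(G_k+1-Q(G))_+=\max\{R_{k-1},W\}-\max\{D,W\}.$$

By Lemma 5,

$$E\max\{D,W\}\le\Pr\{D\le0\}E\{W\}+\Pr\{D>0\}E\max\{R_{k-1},W\}.$$

Therefore $E\{(G_k+1-Q(G))_+\}\ge\Pr\{D\le0\}E\{(R_{k-1}-W)_+\}$. Together with (6) this proves the lemma. □

**Lemma 9** *Let $c$ be strictly positive with $V_n(c)\le0$ for all $n$. Then, for $0<\eta<1$,*

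$$\sum_{i:c_i\le\eta}\frac{p_i}{c_i}\le\frac{\tau^*}{1-\eta}.$$

**Proof.** Suppose that the inequality fails. It still fails after $c$ and $\eta$ are multiplied by a factor slightly above one, and after this change $V_n(c)\to-\infty$. It is therefore enough to show that failure of the inequality keeps $V_n(c)$ bounded below.

Put $\rho=1-\eta$. By independent randomization, split each state with $c_i\le\eta$ into $\lfloor\rho p_i/(\delta c_i)\rfloor$ *types*, each of probability $\delta c_i/\rho$, and a remainder. By Lemma 4 there are at least $K=K(\delta)$ types when $\delta$ is small. Keep $K$ of them, and reject all other proposals.

Divide all scores by $\rho$. An acceptance then earns $1/\rho$. Type $k$ has a cost $b_k$ per step and probability $\delta b_k$, where $1/\rho-b_k\ge1$. Order the types so that $b_1\ge\cdots\ge b_K$.

Let $G^{(n)}_k$ be the best score on the last $n$ proposals when type $k$ is held just before them. Then $G^{(0)}=0$. Adding one earlier proposal changes $G$ into $G'$, where

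$$G'_k=\max\{G_k-b_k,\ G_l-b_l+1/\rho\}$$

if that proposal has type $l$, and $G'=G-b$ if it has none of the $K$ types. The ordering $G_1\le\cdots\le G_K$ is preserved.

Take the variables $S_k$ independent of the proposals. Clearly $Q(G)-b_\kappa\le Q(G-b)\le Q(G)$. For a proposal of type $l$, since $S_0=0$ and all $S_k\ge0$,

$$Q(G')=\max\{Q(G-b),\ G_l-b_l+1/\rho\}\ge Q(G-b)+(G_l+1-Q(G))_+ .$$

For fixed $G$, Lemma 8 now gives

$$E\{Q(G')-Q(G)\}\ge\sum_{l=1}^Kb_l\Big[\delta E\{(G_l+1-Q(G))_+\}-\Pr\{\kappa=l\}\Big]\ge0 .$$

Since $Q(0)=0$ and $Q(G)\le G_K$, it follows that $E\{G_K^{(n)}\}\ge0$ for all $n$.

An HA algorithm starts from $Y_1$ rather than from type $K$. Let it follow the decisions attaining $G_K^{(n)}$, and in addition accept $Y_1$. Let it also accept the first proposal of type $K$, if this comes before the first acceptance prescribed by those decisions. The two chains can differ only before the first proposal of type $K$, and the mean waiting time for it is $1/(\delta b_K)$. Hence $V_n(c)\ge-\max_ic_i/(\delta b_K)$ for all $n$. □

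**Theorem 2** *Every model satisfies $a^*\ge B^2/(1+j_0/2)^2>B^2/5$. Moreover, for $0<\eta<1$ and $\Lambda\ge1$,*

$$\frac{\sqrt{a^*}}{B}\ge\sqrt{\frac{1-\eta}{\tau^*}}\left(1-\frac{1+1/\eta}{\sqrt\Lambda}-\Lambda\sqrt\varepsilon\right).\tag{7}$$

**Proof.** Take $c$ from Lemma 2(b). By Cauchy-Schwarz and Lemma 9,

$$B^2\le\sum_i\pi_ic_i\sum_i\frac{p_i}{c_i}\le a^*\left(\frac{\tau^*}{1-\eta}+\frac1\eta\right).$$

The choice $\eta=1/(1+\sqrt{\tau^*})$ gives the first claim.

For (7), cover the terms of $B=\sum_i\sqrt{p_i\pi_i}$ by four sets of states.

- The states with $c_i\le\eta$ contribute at most $\sqrt{a^*\tau^*/(1-\eta)}$, by Cauchy-Schwarz and Lemma 9.
- The states with $c_i>\eta$ have posterior mass at most $a^*/\eta\le B^2/\eta$. Since $\sqrt{p_i\pi_i}=\pi_i/\sqrt{w_i}$, those among them with $w_i>\Lambda B^2$ contribute at most $B/(\eta\sqrt\Lambda)$.
- The states with $w_i<B^2/\Lambda$ contribute at most $B/\sqrt\Lambda$.
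- The states with $B^2/\Lambda\le w_i\le\Lambda B^2$ contribute at most $B\Lambda\sqrt\varepsilon$, by Lemma 1(a).

Adding the four bounds gives (7). □

## 7 Comparison of the MH/IP and HA algorithms

By Theorems 1 and 2, the gain $a^*/a_{MH}$ is large precisely when $\varepsilon$ is small. In this regime the two bounds meet.

**Theorem 3** *Along any sequence of finite models with $a_{MH}/B^2\to0$,*

$$\frac{a^*}{B^2}\to\frac4{j_0^2}.$$

**Proof.** In (5), take $K=K(\delta)-1$. Let $\varepsilon\to0$ and then $\delta\to0$. By Lemma 4 the upper limit is at most $1/\tau^*$. In (7), let $\varepsilon\to0$, then $\Lambda\to\infty$, and then $\eta\to0$. The lower limit is at least $1/\tau^*$. □

**Corollary 1** *Fix a model with $\pi\ne p$ and coefficient $B$, and form the product of $d$ independent copies. As $d\to\infty$, the product model has $a^*\sim(4/j_0^2)B^{2d}$, and $a^*/a_{MH}$ is of exact order $\sqrt d$.*

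**Proof.** In any model,

$$\varepsilon=\sum_{i,l}\beta_i\beta_l\,e^{-|\log w_i-\log w_l|/2}.$$

For the product, $\varepsilon=E\{e^{-|\Sigma|/2}\}$, where $\Sigma$ is a sum of $d$ independent copies of a non-degenerate variable. By the concentration inequality of Rogozin (1961), $\Sigma$ falls in any unit interval with probability $O(d^{-1/2})$. Hence $\varepsilon=O(d^{-1/2})$.

Conversely, let $\varphi$ be the characteristic function of $\log w$ under $\beta$ in one copy. Then $\varepsilon$ is the integral of $|\varphi|^{2d}$ against a Cauchy density. The integrand is bounded below on an interval around $0$ with length of order $d^{-1/2}$, so $\varepsilon$ has exact order $d^{-1/2}$. The product has coefficient $B^d$, and Theorem 3 applies. □

**Theorem 4** *With the supremum taken over all finite models with $a_{MH}\ge\alpha$,*

$$\sup\frac{a^*}{a_{MH}}=\Big(\frac2{j_0^2}+o(1)\Big)\log\frac1\alpha\qquad\text{as }\alpha\to0 .$$

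**Proof.**
(Upper bound)
Consider models with $a_{MH}\ge\alpha\to0$. Lemma 1(c) gives $1/\varepsilon\le(\frac12+o(1))\log(1/\alpha)$. Along a subsequence where $\varepsilon$ stays away from zero, the gain is bounded by Theorem 1. Along a subsequence where $\varepsilon\to0$, it is $(4/j_0^2+o(1))/\varepsilon$ by Theorem 3.

(Lower bound)
Fix $r>1$, and let $p_i\propto r^i$ and $\pi_i\propto r^{-i}$ for $i=1,\ldots,m$. Then $\pi_ip_l=\gamma r^{l-i}$, where $\gamma$ is of order $r^{-m}$. As $m\to\infty$,

$$B^2=\gamma m^2,\qquad a_{MH}=\gamma\sum_{i,l}r^{-|i-l|}\sim\gamma m\,\frac{r+1}{r-1}.$$

Take the largest $m$ with $a_{MH}\ge\alpha$, so that $m\sim\log(1/\alpha)/\log r$. Then $\varepsilon\to0$, and Theorem 3 gives

$$\frac{a^*}{a_{MH}}\sim\frac4{j_0^2}\cdot\frac{r-1}{(r+1)\log r}\cdot\log\frac1\alpha .$$

The middle factor tends to $1/2$ as $r\to1$. □

Note that the unbounded gain in this example requires hindsight. Every HA algorithm satisfies

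$$A_n+X_1-X_n=1+\sum_{t\ge2}I_t(1+X_{t-1}-Y_t)\le1+\sum_{t\ge2}(1+X_{t-1}-Y_t)_+ .$$

If no decision looks ahead, then $X_{t-1}$ is independent of $Y_t$. An asymptotically exact sequence of such algorithms has limiting rate at most

$$\sum_{i,l}\pi_ip_l(1+i-l)_+\le\gamma m\,\frac{r^2}{(r-1)^2}.$$

For fixed $r$ this is $O(a_{MH})$, whereas $a^*/a_{MH}$ grows in proportion to $m$.

## 8 Closing remarks

Storing the likelihoods and deciding afterwards can raise the acceptance rate from the Rejection Sampling value $1/w_1$ to the order of $B^2$, and never above $B^2$. In terms of Rényi divergences between posterior and prior, order $\infty$ is replaced by order $1/2$. Whenever the gain over MH/IP tends to infinity, the optimal rate is asymptotically $4B^2/j_0^2$.

The results concern the number of accepted proposals in a chain that keeps the order and timing of the proposals. They do not assert that the accepted states are independent draws from $\pi$, or that chain averages have smaller variance. The algorithm in Lemma 3 needs no prior knowledge, but it is only asymptotically exact and is not claimed to be computationally efficient. The best constant in the lower bound valid for all models is not determined here. It lies between $(1+j_0/2)^{-2}$ and $4/j_0^2$.

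## References

Asmussen, S. (2003). *Applied Probability and Queues* (Second ed.). Springer.

Bertholom, F., R. Douc, and F. Roueff (2026). Theoretical comparison of independent-based samplers. arXiv:2612.35556.

Bierkens, J. (2016). Non-reversible Metropolis-Hastings. *Statistics and Computing 26*, pp. 1213–1228.

Block, A. and Y. Polyanskiy (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *Conference on Learning Theory*.

Caffo, B. S., J. G. Booth, and A. C. Davison (2002). Empirical supremum rejection sampling. *Biometrika 89*, pp. 745–754.

Casella, G. and C. P. Robert (1996). Rao-Blackwellisation of sampling schemes. *Biometrika 83*, pp. 81–94.

Hastings, W. K. (1970). Monte Carlo sampling methods using Markov chains and their applications. *Biometrika 57*, pp. 97–109.

Hegstad, B. K. and H. Omre. A comparison of Rejection Sampling and Metropolis-Hastings algorithm. Department of Mathematical Sciences, Norwegian University of Science and Technology.

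Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing 6*, pp. 113–119.

Neal, R. M. (2020). Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions. arXiv:2001.11950.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika 60*, pp. 607–612.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications 6*, pp. 94–97.

Shin, S., J. Pang, and K.-S. Jun (2026). Uniform Race: Parameter-free approximate rejection sampling. arXiv:2609.34639.

Suwa, H. and S. Todo (2010). Markov chain Monte Carlo method without detailed balance. *Physical Review Letters 105*, 120603.
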